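# On the Random Utility Foundations of Marginal Exponential and Related Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal distribution model (MDM) computes choice probabilities from a joint error distribution that changes with the utilities and the offered set. We ask when one fixed population of utility maximizers produces the same probabilities. For the marginal exponential model (MEM) of Mishra et al. (2014), with any number of alternatives and rates $\alpha_k$, we prove that this happens if and only if $\sum_k(1-\alpha_k/\max_l\alpha_l)\le 2$. When the inequality holds, we construct the errors from Dirichlet and positive stable variables. When it fails, there are utilities at which no distribution over rankings reproduces the model. If one marginal is exponential and the others are arbitrary continuous distributions, a corresponding inequality on tail rates remains necessary. It is also sufficient when the others are mixtures of exponentials with rates no larger than that of the exponential marginal. The construction extends McFadden's generalized extreme value theorem to nests with unequal scales, under a sufficient condition that allows nests of any size. It also places MEM in a one-parameter family of models for which the exact threshold is the parameter itself.

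*Keywords:* discrete choice model; random utility; heteroskedasticity; marginal distribution model; complete monotonicity

## 1. Introduction

A discrete choice model is usually justified by a population of utility maximizers. Alternative $k\in\mathcal K=\{1,\dots,K\}$ has utility $V_k+\epsilon_k$, and the distribution of the errors stays the same when prices, attributes, or the offered set change. This invariance allows an analyst to speak of second choices, or of who gains from a new product.

The standard way to obtain such a population together with a usable formula is the generalized extreme value (GEV) theorem of McFadden (1978). It covers the multinomial and nested logit models, and it is the source of the familiar range $(0,1]$ for nesting parameters (see also Daly and Zachary 1978). All errors in a GEV distribution have the same scale. The heteroskedastic extreme value (HEV) model of Bhat (1995) permits different scales but requires numerical integration.

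Natarajan et al. (2009) took another route. Their marginal distribution model fixes only the marginals of the errors and selects the joint distribution that maximizes expected welfare. Mishra et al. (2014) noted that identical exponential marginals return the logit formula. They then allowed the rates $\alpha_k>0$ to differ, which gives the marginal exponential model

$$P_k(V)=e^{\alpha_k(V_k-\lambda)},\qquad \sum_{k\in\mathcal K}e^{\alpha_k(V_k-\lambda)}=1.\tag{1}$$

This model needs only a scalar root, has an explicit inverse, and has a log-likelihood that is concave in $V$. With consumer-specific rates it predicted well in their conjoint study. However, the welfare-maximizing distribution depends on $V$, as do the marginals with which Mishra et al. recover GEV probabilities. Their derivation therefore leaves open whether any fixed population behaves according to (1) when the rates differ.

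Earlier work on this type of question consists mainly of general criteria and counterexamples. Block and Marschak (1960) and Falmagne (1978) characterize random utility by alternating inequalities. Feng et al. (2017) show that semiparametric and random utility models coincide for two alternatives and differ, beyond that, through the signs of higher derivatives. Hofbauer and Sandholm (2002) and Kim and Tewari (2019) rule out additive random utility representations of particular separable models. Fudenberg et al. (2015), for identical marginals, and Ruan et al. (2022), for general marginals, show that neither class of models contains the other. Monardo et al. (2026) study demand systems with closed-form inverses, only some of which have a random utility interpretation. We know of no earlier determination of the range in which (1) is a random utility model, or construction of its errors.

We show that the range is exactly

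$$\Delta:=\sum_{k\in\mathcal K}\Big(1-\frac{\alpha_k}{\max_l\alpha_l}\Big)\le 2.\tag{2}$$

The idea is that HEV is a mixture of MEMs over a single gamma factor of shape two. MEM is a random utility model when that factor can be divided out of the independent HEV errors. Each alternative uses up part of the shape parameter, and (2) says that there is enough for all of them.

The results are arranged as follows.

In §2, we prove that (2) is necessary and sufficient, and we give the errors explicitly. We do this for a family of models indexed by $\nu\ge1$, with threshold $\Delta\le\nu$. The family contains a demand system of Hanoch (1975) at $\nu=1$, MEM at $\nu=2$, and HEV in the limit.

In §3, we turn to other marginals. When one marginal is exponential with rate $b$, a version of (2) in terms of tail rates is necessary for arbitrary continuous marginals. It is sufficient when all marginals are mixtures of exponentials with rates at most $b$.

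In §4, we construct random utility models whose nests are arbitrary GEV models with different scales. The sufficient condition counts nests instead of alternatives, and we identify cases where it is also necessary. In §5, we draw the consequences for estimation.

## 2. Utility Maximization Under MEM

### 2.1. Two Notions of Consistency

Let $K\ge2$, let $F_1,\dots,F_K$ be fixed continuous distribution functions, and put $\bar F_k=1-F_k$. On a menu $S\subseteq\mathcal K$, the MDM probabilities are given by

$$P_k(V,S)=\bar F_k(\lambda-V_k),\qquad \sum_{k\in S}\bar F_k(\lambda-V_k)=1\tag{3}$$

(Mishra et al. 2014, §2.1). An alternative offered alone is chosen with probability one. We omit $S$ when $S=\mathcal K$.

A choice model is an *additive random utility model* (ARUM) if there is one random vector $\epsilon\in\mathbb R^K$ such that

$$P_k(V)=\Pr(V_k+\epsilon_k>V_l+\epsilon_l\ \text{ for all } l\ne k)$$

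for every $V$ and $k$. It is *ranking consistent* if, for every $V$, some distribution over strict rankings generates $P_k(V,S)$ on all menus. That distribution may depend on $V$ in any way.

For the models in §§2 and 3, $P_k(V,S)$ is the limit of $P_k(V)$ as the utilities outside $S$ tend to $-\infty$. The errors of an ARUM therefore generate the probabilities on every menu. Menus of size two show that ties have probability zero, so an ARUM is ranking consistent.

By inclusion–exclusion, ranking consistency in turn implies

$$L_j(V):=\sum_{S\subseteq\mathcal K\setminus\{j\}}(-1)^{|S|}P_j(V,S\cup\{j\})\ge0,\tag{4}$$

because $L_j(V)$ is the probability that $j$ is ranked last.

### 2.2. The Threshold and the Error Distribution

Let $*$ be an alternative with the largest rate, and write

$$\sigma_k=1/\alpha_k,\qquad d_k=1-\alpha_k/\alpha_*\in[0,1),\qquad \Delta=\sum_kd_k.$$

Let $\gamma_s$ denote a gamma variable with shape $s$ and scale one, so that $\gamma_1$ is standard exponential. For $0<\rho\le1$, let $S_\rho$ be positive stable with $Ee^{-zS_\rho}=e^{-z^\rho}$, and put $M_\rho=S_\rho^{-\rho}$. Then

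$$EM_\rho^r=\Gamma(1+r)/\Gamma(1+\rho r),\qquad r>-1.$$

Let $M_{\rho,s}$ have the law of $M_\rho$ reweighted in proportion to $x^s$, so that

$$EM_{\rho,s}^r=\frac{\Gamma(s+r)\,\Gamma(\rho s)}{\Gamma(s)\,\Gamma(\rho s+\rho r)}.$$

Comparing moments of real order near zero gives two known factorizations, with independent factors on the right:

$$\gamma_1\overset{d}{=}\gamma_1^{\rho}\,M_\rho,\qquad \gamma_s\overset{d}{=}\gamma_{\rho s}^{\rho}\,M_{\rho,s}\tag{5}$$

(Shanbhag and Sreehari 1977, James 2010). The first underlies Cardell's (1997) representation of nested logit errors.

Given $\nu\ge\Delta$, take a Dirichlet vector whose parameters are the positive numbers among $d_1,\dots,d_K,\nu-\Delta$. Let $D_k$ be the coordinate with parameter $d_k$. Define

$$\epsilon_k=-\sigma_k\ln T_k,\qquad T_k=\begin{cases}D_k^{d_k}\,M_{d_k,1},&d_k>0,\\ \gamma_1,&d_k=0.\end{cases}\tag{6}$$

The factors $M_{d_k,1}$ and $\gamma_1$ are drawn independently for each $k$ and independently of the Dirichlet vector.

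**Theorem 1.** *For every $K\ge2$ and all positive rates, the following statements about MEM are equivalent:*

(a) *It is an ARUM.*

(b) *It is ranking consistent.*

(c) *$L_*(V)\ge0$ for every $V$.*

(d) *$\Delta\le2$.*

*When they hold, the errors (6) with $\nu=2$ generate MEM. The joint law of the error differences is unique, and for real $t_k$ with $\sum_kt_k=0$,*

$$E\,e^{i\sum_kt_k\epsilon_k}=\frac{\prod_k\Gamma(1-i\sigma_kt_k)}{\Gamma\big(2-i\sum_k\sigma_kt_k\big)}.\tag{7}$$

The proof is in §2.3. Condition (d) always holds for $K\le3$. For larger $K$ it holds, for example, whenever all but two alternatives share the largest rate.

The rates $(1,\frac12,\frac12,\frac12,\frac12)$ lie exactly on the threshold. Here $M_{1/2,1}\overset d=2\gamma_1^{1/2}$, and (6) shows that MEM is a mixed logit. The last four alternatives have random intercepts $-\ln(4\omega_k^2)$, where $\omega$ is uniform on the unit sphere of $\mathbb R^4$.

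For a violation, take rates $(1,a,a,a)$ with $a<1$, and set $V_*=0$ and $e^{aV_k}=c$ for the other alternatives. Expanding (1) in $c$ gives

$$L_*=3a(3a-1)c^3+O(c^4),$$

which is negative for small $c$ when $a<1/3$.

### 2.3. From MEM to the Heteroskedastic Extreme Value Model

Call $h$ a *tail function* if it is continuously differentiable on $\mathbb R$, with $h'<0$, $h(-\infty)=\infty$, and $h(\infty)=0$. Fix tail functions $h_k$ and put $f_k=-h_k'$. For a menu $S$ and $u>0$, let $\lambda(u)$ solve $\sum_{k\in S}h_k(\lambda-V_k)=u$, and define

$$R_k(u)=\frac{d}{du}h_k(\lambda(u)-V_k)=\frac{f_k(\lambda(u)-V_k)}{\sum_{l\in S}f_l(\lambda(u)-V_l)}.$$

Let $B_\nu$ be a $\mathrm{Beta}(1,\nu-1)$ variable for $\nu>1$, and let $B_1=1$. We consider the choice probabilities

$$P_k^{\nu,u}(V,S)=E\,R_k(uB_\nu).\tag{8}$$

Since $B_2$ is uniform, $P_k^{2,u}=h_k(\lambda(u)-V_k)/u$. This is the MDM with $\bar F_k=\min(1,h_k/u)$.

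For $z>0$, let $\eta^z$ have independent coordinates with distribution functions $e^{-zh_k}$. Denote the choice probabilities under these errors by $H_k(z,V,S)$.

**Lemma 1.** *For every $\nu\ge1$,*

$$z^{-\nu}H_k(z,V,S)=\frac1{\Gamma(\nu)}\int_0^\infty e^{-zu}u^{\nu-1}P_k^{\nu,u}(V,S)\,du.\tag{9}$$

*Proof.* Conditioning on the winning utility $x$ and substituting $u=\sum_{l\in S}h_l(x-V_l)$ gives

$$H_k=\int_{\mathbb R} zf_k(x-V_k)\,e^{-z\sum_{l\in S}h_l(x-V_l)}dx=E\,R_k(\gamma_1/z).$$

Now use $\gamma_1\overset d=B_\nu\gamma_\nu$. □

For the rest of this section let $h_k(x)=e^{-\alpha_kx}$, and write $P^\nu=P^{\nu,1}$. Then $P^2$ is MEM, and $H(1,\cdot)$ is HEV. Dividing $h_k$ by $u$ amounts to shifting $V_k$, so

$$P^{\nu,u}(V,S)=P^\nu(V-\sigma\ln u,\,S).\tag{10}$$

The next lemma makes precise what it means to divide out the gamma factor.

**Lemma 2.** *Let $T$ be a positive random vector with a density, and let $\gamma_\nu$ be independent of $T$. Suppose that the variables $\gamma_\nu^{d_k}T_k$, $k\in\mathcal K$, are independent standard exponentials. Then the errors $\epsilon_k=-\sigma_k\ln T_k$ generate $P^\nu$.*

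*Proof.* Put $E_k=\gamma_\nu^{d_k}T_k$. Because $\sigma_kd_k=\sigma_k-\sigma_*$,

$$\epsilon_k-\sigma_k\ln(\gamma_\nu/z)=-\sigma_k\ln(E_k/z)-\sigma_*\ln\gamma_\nu.\tag{11}$$

The first terms on the right have the joint law of $\eta^z$. The last term is common to all alternatives and does not affect choice. If $C_k(V)$ denotes the choice probability under $\epsilon$, it follows that

$$H_k(z,V)=E\,C_k\big(V-\sigma\ln(\gamma_\nu/z)\big).$$

Thus (9) also holds with $C_k(V-\sigma\ln u)$ in place of $P_k^{\nu,u}(V)$. By uniqueness of Laplace transforms, the two functions agree for almost every $u$. Both are continuous in $u$, the first because $\epsilon$ has a density. Setting $u=1$ gives $C_k=P_k^\nu$. □

**Theorem 2.** *Let $\nu\ge1$.*

(i) *For the model $P^\nu$, each of statements* (a)–(c) *of Theorem 1 is equivalent to $\Delta\le\nu$. In that case the errors (6) generate $P^\nu$.*

(ii) *If $\nu\ge2$, then $\ln P_k^\nu(V)$ is concave in $V$. If $\nu$ is also an integer, then $P^\nu_k(V)$ is a polynomial of degree at most $\nu-1$ in the MEM probabilities (1), with coefficients rational in $\alpha$.*

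*Proof.* (i) We saw in §2.1 that (a) implies (b) and that (b) implies (c).

Suppose that (c) holds. By (10), it holds for $P^{\nu,u}$ at every $u$. Let $\ell(z,V)$ be the probability that $*$ is ranked last under the errors $\eta^z$. Taking the alternating sum of (9) over menus shows that $z^{-\nu}\ell(z,V)$ is the Laplace transform of a nonnegative function. It is therefore nonincreasing in $z$.

Set $V_*=0$ and $V_k=\sigma_k\ln c$ for $k\ne *$. Conditioning on $\eta_*^z=-\sigma_*\ln(\gamma_1/z)$ gives

$$\ell(z,V)=E\prod_{k\ne *}\Big(1-\exp\big(-c\,z^{d_k}\gamma_1^{1-d_k}\big)\Big).$$

By dominated convergence, $c^{-(K-1)}\ell(z,V)\to z^\Delta\,\Gamma(K-\Delta)$ as $c\downarrow0$. Hence $z^{\Delta-\nu}$ is nonincreasing, and $\Delta\le\nu$.

Conversely, suppose that $\Delta\le\nu$, and take $T$ from (6). It has a density, because each coordinate has its own independent factor with a density. For an independent $\gamma_\nu$, the variables $\gamma_\nu D_k$ are independent gamma variables with shapes $d_k$. The second identity in (5), with $s=1$ and $\rho=d_k$, shows that the $\gamma_\nu^{d_k}T_k$ are independent standard exponentials. Lemma 2 gives (a).

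(ii) Substituting $x=\lambda(u)$ in (8) gives, with $\lambda$ as in (1),

$$P_k^\nu(V)=(\nu-1)\int_\lambda^\infty\alpha_ke^{\alpha_k(V_k-x)}\Big(1-\sum_le^{\alpha_l(V_l-x)}\Big)^{\nu-2}dx.\tag{12}$$

The integrand is log-concave in $(V,x)$ on the convex set where the sum is less than one. Integrating out a variable preserves log-concavity (Prékopa 1973). For integer $\nu$, expand the power and integrate term by term. □

*Proof of Theorem 1.* Take $\nu=2$ in Theorem 2. The function $P_K(V)$ determines the joint distribution of the differences $\epsilon_k-\epsilon_K$, which proves uniqueness. Taking characteristic functions in (11) at $z=1$ gives (7). □

The gamma ratio in (7) is related to Mellin's (1921) transform of a root of an algebraic equation. Theorem 1 shows when the model's version of this ratio comes from a population of utility maximizers.

Formula (12) is what one obtains by treating $(1-\sum_k\bar F_k(x_k))_+^{\nu-1}$ as a joint distribution function. This expression is a distribution function only for $\nu\ge K$ (McNeil and Nešlehová 2009). Theorem 2 shows that the resulting choice probabilities are legitimate for all $\nu\ge\max(1,\Delta)$, however large $K$ is.

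Both ends of the family are classical. Since $\nu B_\nu$ converges in distribution to $\gamma_1$, the model $P^\nu(V-\sigma\ln\nu)$ converges to HEV as $\nu\to\infty$. For $\nu=1$, let $p_k$ be prices and set $V_k=c_k-\ln p_k$. Then $C=e^{-\lambda}$ solves

$$\sum_ke^{\alpha_kc_k}(p_k/C)^{-\alpha_k}=1,$$

and $P_k^1=\partial\ln C/\partial\ln p_k$. These are the expenditure shares of the homothetic constant difference of elasticities system of Hanoch (1975). For positive $\alpha_k$, they arise from discrete choice in log prices exactly when $\Delta\le1$. Equal rates give the discrete choice foundation of CES demand due to Anderson et al. (1987).

## 3. Utility Maximization Under Other Marginals

For nonexponential marginals, changing $u$ is no longer a shift of utilities. Lemma 1 can nevertheless be inverted.

A function on $(0,\infty)$ is *completely monotone* if it is the Laplace transform of a nonnegative measure on $[0,\infty)$. Products and finite-valued positive mixtures of such functions are completely monotone. So are $z^{-r}$ for $r\ge0$, and $e^{-\phi(z)}$ when $\phi$ is a positive mixture of powers $z^r$ with $0\le r\le1$ (Feller 1971, §XIII.4).

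**Theorem 3.** *Let $h_1,\dots,h_K$ be tail functions, and let $\Pi_z$ be the law of $(\eta_k^z-\eta_K^z)_{k<K}$. The MDM with $\bar F_k=\min(1,h_k/u)$ is an ARUM for every $u>0$ if and only if $z^{-2}\Pi_z(A)$ is completely monotone in $z$ for every Borel set $A$.*

The proof is in the appendix.

The criterion involves only independent random variables, which makes it possible to verify it one alternative at a time. Define the *tail rate* of a marginal by

$$a_k=\sup\Big\{s\ge0:\int e^{sx}\,dF_k(x)<\infty\Big\}.$$

For a mixture of exponential distributions, $a_k$ is the lower endpoint of the support of the mixing distribution. Given $b>0$, consider the condition

$$\sum_{k\in\mathcal K}\Big(1-\frac{a_k}{b}\Big)^+\le2.\tag{13}$$

**Theorem 4.** *Consider an MDM with continuous marginals.*

(a) *If one marginal is exponential with rate $b$ and the model is ranking consistent, then (13) holds.*

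(b) *If every marginal is a mixture of exponential distributions with rates in $(0,b]$ and (13) holds, then the model is an ARUM.*

*In particular, if one marginal is exponential with rate $b$ and the others are such mixtures, then being an ARUM, being ranking consistent, and satisfying (13) are equivalent.*

*Proof.* Part (a) is proved in the appendix. For (b), rescale utilities so that $b=1$, and let $\rho_k$ be the mixing distribution of the $k$th marginal. Then $h_k(x)=\int e^{-\alpha x}\rho_k(d\alpha)$ is a tail function, and $\bar F_k=\min(1,h_k)$. The density of $\eta_k^z-\ln z$ at $x$ is

$$z^{1-a_k}\left(\int\alpha e^{-\alpha x}z^{-(\alpha-a_k)}\rho_k(d\alpha)\right)\exp\left(-\int e^{-\alpha x}z^{1-\alpha}\rho_k(d\alpha)\right).$$

Because $\rho_k$ is supported in $[a_k,1]$, the second and third factors are completely monotone in $z$. By (13), so is $z^{-2+\sum_k(1-a_k)}$. Hence $z^{-2}$ times the joint density of $(\eta_k^z-\ln z)_k$ is completely monotone at every point.

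The common shift by $\ln z$ does not change differences. Integrating over the points whose differences lie in $A$ verifies the criterion of Theorem 3, and we take $u=1$. □

Within the class covered by the last assertion, only the lower endpoints of the mixing distributions matter. Part (a) needs no smoothness or tail regularity. It shows, for instance, that an exponential marginal cannot be combined with three lognormal, Pareto, or Student $t$ marginals, each of which has tail rate zero.

## 4. Generalized Extreme Value Nests with Unequal Scales

Condition (2) is restrictive when many alternatives have rates well below the largest. We now show that a correlated group of alternatives can be counted once.

Let nests $N_1,\dots,N_J$ cover $\mathcal K$, possibly with overlaps. For each $j$, let $\xi_j$ be a real random vector indexed by $N_j$ with GEV distribution function

$$\exp\big(-G_j((e^{-\beta_jx_k})_{k\in N_j})\big).$$

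Here $\beta_j>0$, and $G_j$ is homogeneous of degree one and continuously differentiable on the positive orthant. The inclusive value of the nest is

$$I_j(V)=\beta_j^{-1}\ln G_j\big((e^{\beta_jV_k})_{k\in N_j}\big).$$

Give nest $j$ a rate $\alpha_j\in(0,\beta_j]$, and apply MEM to the inclusive values:

$$P_k(V)=\sum_{j}e^{\alpha_j(I_j(V)-\lambda)}\frac{\partial I_j(V)}{\partial V_k},\qquad\sum_je^{\alpha_j(I_j(V)-\lambda)}=1.\tag{14}$$

When the $\alpha_j$ are equal, this is an ordinary GEV model. In general, put $\theta_j=\alpha_j/\beta_j$ and $d_j=1-\alpha_j/\max_i\alpha_i$. Define $\kappa_j$ by the first applicable line of

$$\kappa_j=\begin{cases}d_j,& \text{if } d_j=0,\ \text{or } |N_j|=1,\ \text{or }\max(d_j,\theta_j)\le\tfrac12,\\[2pt] d_j/(1-\theta_j),&\text{if } d_j+\theta_j\le1,\\[2pt] \infty,&\text{otherwise.}\end{cases}\tag{15}$$

**Theorem 5.** *If $\sum_j\kappa_j\le2$, then (14) is an ARUM. Conversely, if (14) is an ARUM and each nest contains an alternative that belongs to no other nest, then $\sum_jd_j\le2$. For such nests the condition is thus necessary and sufficient whenever the first line of (15) applies to every $j$.*

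The proof, which constructs the errors, is in the appendix.

The inequality $d_j+\theta_j\le1$ says that $\beta_j\ge\max_i\alpha_i$, and it gives $\kappa_j\le1$. One of the $\kappa_j$ is always zero. Hence any three nests with $\beta_j\ge\max_i\alpha_i$ form an ARUM, whatever their sizes, overlaps, and rates.

For disjoint logit nests, where $G_j(y)=\sum_{k\in N_j}y_k$, model (14) has the explicit inverse

$$V_k-\lambda=\frac1{\beta_j}\ln P_k+\Big(\frac1{\alpha_j}-\frac1{\beta_j}\Big)\ln\sum_{l\in N_j}P_l,\qquad k\in N_j.$$

This is the nested logit inversion of Berry (1994), except that the two coefficients need not have the same sum in every nest. The log-likelihood also remains concave. Indeed,

$$\ln P_k=\beta_jV_k-(\beta_j-\alpha_j)I_j(V)-\alpha_j\lambda(V).$$

Each $I_j$ is convex, and $\lambda$ is convex because its epigraph is $\{(V,t):\sum_je^{\alpha_j(I_j(V)-t)}\le1\}$.

## 5. Implications for Estimation

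Condition (2) is equivalent to the linear inequalities

$$(K-2)\,\alpha_l\le\sum_k\alpha_k,\qquad l\in\mathcal K.$$

They can be added directly to the constraint set in the likelihood problems of Mishra et al. (2014). Under their normalization $\sum_k\alpha_k=K$, and for $K\ge3$, the inequalities become the bounds $\alpha_l\le K/(K-2)$.

Their conjoint study has three products with a common rate and an outside option with rate $\alpha_4$. A respondent's model is an ARUM exactly when $\alpha_4\le2$, whereas their constraints allow values up to $3.7$. Individual estimates are not reported, so we cannot say how often the bound was exceeded.

When the rates violate (2), Theorem 2 offers a substitute. Any integer $\nu\ge\Delta$ gives an ARUM with a concave log-likelihood in $V$ and probabilities that are polynomial in those of MEM. For example, with $P_k$ as in (1), the model with $\nu=3$ has probabilities

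$$2P_k\Big(1-\sum_l\frac{\alpha_k}{\alpha_k+\alpha_l}P_l\Big).$$

Finally, (9) and (10) give, for all rates,

$$P^{\mathrm{HEV}}(V)=E\,P^{\mathrm{MEM}}(V-\sigma\ln\gamma_2).$$

The two models differ only by a random shift of the alternative-specific constants, proportional to $1/\alpha_k$. This suggests an explanation for the simulations in Mishra et al. (2014, §4). There MEM recovered the partworths and rates from HEV data fairly well, but missed the constants of alternatives with very small rates.

## 6. Conclusion

The marginal exponential model describes a fixed population of utility maximizers exactly when $\Delta\le2$, and that population has an explicit distribution. The agreement between exponential MDM and logit is the case $\Delta=0$. The same argument yields random utility models with mixed exponential marginals and with GEV nests of unequal scales.

Two questions remain open. Theorem 4 gives an exact condition only when one marginal is exponential and the others are exponential mixtures with no larger rates. For nests outside the first line of (15), Theorem 5 leaves a gap between its necessary and sufficient conditions.

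## Appendix

### Proof of Theorem 3

Suppose that every $P^{2,u}$ is an ARUM, and let $Q_u$ be the law of its error differences. The distribution function of $Q_u$ is determined by $P_K^{2,u}$ and is continuous in $u$, so $Q_u$ is a measurable kernel. By Lemma 1, the measures $z^{-2}\Pi_z$ and $\int_0^\infty e^{-zu}u\,Q_u\,du$ have the same distribution function. They are therefore equal, which gives complete monotonicity.

Conversely, fix $u_0>0$ and put $\tau=(\ln2)/u_0$. For $n\ge1$, consider the finite signed measure

$$\sum_{j=0}^n(-1)^j\binom nj\big((n+j)\tau\big)^{-2}\,\Pi_{(n+j)\tau}.$$

It is nonnegative, because such alternating differences of a completely monotone function are nonnegative. Its total mass is $\int_0^\infty w_n(u)\,du>0$, where

$$w_n(u)=u\,\big[e^{-\tau u}(1-e^{-\tau u})\big]^n.$$

Let $Q^{(n)}$ be its normalization. By Lemma 1, the choice probabilities under $Q^{(n)}$ are the averages of $P^{2,u}(V)$ with weights proportional to $w_n(u)$. The expression in brackets has its unique maximum at $u_0$ and decays exponentially, so the normalized weights concentrate at $u_0$. These choice probabilities therefore converge to $P^{2,u_0}(V)$ for every $V$.

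Let $e_k$ be the $k$th unit vector. As $t\to\infty$, the multiplier $\lambda$ at $V=te_k$ tends to infinity, so $P_k^{2,u_0}(te_k)\to1$. Given $\delta>0$, choose $t$ so that this probability excee $1-\delta$ for every $k$. For all large $n$, all pairwise error differences are then bounded by $t$ with $Q^{(n)}$-probability at least $1-K\delta$. The sequence is tight, and we let $Q$ be a subsequential weak limit.

The portmanteau theorem gives, for every $\delta>0$,

$$Q(k\text{ is strictly best at }V)\le P_k^{2,u_0}(V)$$

and

$$P_k^{2,u_0}(V-\delta e_k)\le Q(k\text{ is weakly best at }V-\delta e_k)\le Q(k\text{ is strictly best at }V).$$

Letting $\delta\downarrow0$ and using continuity shows that $Q$ generates $P^{2,u_0}$. □

### Proof of Theorem 4(a)

Rescale so that $b=1$. In this proof, $*$ denotes the exponential alternative, and $V_*=0$. Suppose that (13) fails. We show that a weighted average of ranking probabilities is negative.

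*Step 1: Selecting alternatives.* Choose an inclusion-minimal set $T$ of alternatives with $a_k<1$ such that $\sum_{k\in T}(1-a_k)>2$. Put $m=|T|$ and $A=\sum_{k\in T}a_k$. Then $m\ge3$ and, by minimality,

$$m-3\le A<m-2.$$

Equality on the left would force $a_k=0$ for every $k\in T$, and hence $m=3$. Consequently,

$$c_0:=\prod_{i=1}^{m-2}(A-i)<0.$$

Fix $j\in T$ and write $V_k=-t_k$ for $k\in T$. Ranking consistency implies

$$\Lambda(t):=\sum_{S\subseteq T\setminus\{j\}}(-1)^{|S|}P_j\big(V,S\cup\{j,*\}\big)\ge0,$$

since this is the probability that $j$ is ranked above $*$ and below every other member of $T$.

*Step 2: Averaging over utilities.* On a menu containing $*$, the sum in (3) is at least one for $\lambda\le0$ and strictly decreasing for $\lambda\ge0$. A number exceeds the largest root exactly when the sum evaluated there is less than one. Writing $\xi=x_j-t_j$, we obtain

$$P_j\big(V,S\cup\{j,*\}\big)=\int\mathbf 1\Big\{e^{-\xi}<1-\bar F_j(x_j)-\sum_{k\in S}\bar F_k(\xi+t_k)\Big\}\,dF_j(x_j).$$

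Let $\psi_k\ge0$, $k\in T$, be smooth functions with compact support. For $x\in\mathbb R^T$, define

$$\Psi_x(v)=\int_0^v\prod_{k\in T}\psi_k(x_k+\ln y)\,\frac{dy}{y}\qquad(v>0),$$

and put $\Psi_x(v)=0$ for $v\le0$. Substitute $x_k=\xi+t_k$ for $k\ne j$, and then $y=e^{-\xi}$. Every term is integrable, and we get

$$\int\Lambda(t)\prod_{k\in T}\psi_k(t_k)\,dt=\int\sum_{S\subseteq T\setminus\{j\}}(-1)^{|S|}\,\Psi_x\Big(1-\bar F_j(x_j)-\sum_{k\in S}\bar F_k(x_k)\Big)\,dF_j(x_j)\prod_{k\ne j}dx_k.\tag{16}$$

Choose $x_0$ with $\sum_{k\in T}\bar F_k(x_0)\le\frac12$, and require each $\psi_k$ to vanish below $x_0$. The integrand on the right of (16) is then zero unless every $x_k\ge x_0$. In that case, the mean value theorem for iterated differences shows that it equals

$$\Psi_x^{(m-1)}(v)\prod_{k\in T\setminus\{j\}}\bar F_k(x_k)\tag{17}$$

for some $v\in[\frac12,1]$.

*Step 3: Choosing the weights.* For $0<\delta<1$ and $R\in\mathbb R$, let

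$$\phi(x)=\frac{e^{\delta x}}{1+e^{2\delta(x-R)}},\qquad g_k(x)=e^{a_kx}\phi(x).$$

The function $\phi$ is a multiple of $\operatorname{sech}(\delta(x-R))$. Thus $|\phi^{(i)}|\le C_i\delta^i\phi$, with constants independent of $\delta$ and $R$.

For $R'>x_0+4$, take $\psi_k=\zeta g_k$. Here $\zeta\ge0$ is a smooth cutoff supported in $[x_0,R']$ and equal to one on $[x_0+1,R'-1]$. We choose it so that $\zeta$ and its derivatives have bounds independent of $R'$.

Let $v\in[\frac12,1]$. If every $x_k$ lies in $\mathcal I=[x_0+2,R'-1]$, then

$$\Psi_x'(v)=v^{A-1}\prod_{k\in T}e^{a_kx_k}\phi(x_k+\ln v).$$

Differentiating $m-2$ more times gives

$$\Psi_x^{(m-1)}(v)=\big(c_0v^{A-m+1}+O(\delta)\big)\prod_{k\in T}g_k(x_k),$$

uniformly in $x$, $v$, $R$, and $R'$. Since $v^{A-m+1}\ge1$, we can fix $\delta$ so small that this is at most $\frac12c_0\prod_kg_k(x_k)$.

For arbitrary $x$, the same derivative bounds give $|\Psi_x^{(m-1)}(v)|\le C\prod_kg_k(x_k)$, with $C$ independent of $R$ and $R'$.

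*Step 4: The contradiction.* On $[x_0,\infty)$, define the measures

$$d\mu_j=g_j\,dF_j,\qquad d\mu_k=g_k\bar F_k\,dx\quad(k\in T\setminus\{j\}).$$

For fixed $R$ they are finite, because $g_k(x)=O(e^{(a_k-\delta)x})$. As $R\to\infty$, the function $g_k$ increases to $e^{(a_k+\delta)x}$. By the definition of $a_k$, each total mass tends to infinity, while the mass of $[x_0,x_0+2]$ stays bounded.

Taking first $R$ and then $R'$ large, we can therefore make the product measure $\bigotimes_k\mu_k$ put an arbitrarily large fraction of its mass on $\mathcal I^m$. By (17) and Step 3, the right side of (16) is then negative. This contradicts $\Lambda\ge0$. □

### Proof of Theorem 5

*Step 1: A factorization.* We claim that, for each nonsingleton nest with $\kappa=\kappa_j<\infty$, there is a positive variable $Y$ such that

$$\gamma_1\overset d=\gamma_\kappa^{d}\cdot Y\cdot E^{\theta}.\tag{18}$$

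Here $d=d_j$ and $\theta=\theta_j$, the variable $E$ is standard exponential, and the factors are independent. The first factor is omitted when $d=0$.

If $d=0$, this is the first identity in (5).

If $0<d\le\frac12$ and $\theta\le\frac12$, the duplication formula for the gamma function gives

$$\gamma_1\overset d=2\,\gamma_{1/2}^{1/2}\,\gamma_1^{1/2}.$$

Apply the second identity in (5) to $\gamma_{1/2}$ with $\rho=2d$, and the first to $\gamma_1$ with $\rho=2\theta$. This yields (18) with $\kappa=d$.

If $0<d\le1-\theta$, we use Kanter's (1975) representation: $M_\theta$ is distributed as $\gamma_1^{1-\theta}$ times a positive function of an independent uniform variable. Combined with (5), it gives

$$\gamma_1\overset d=E^\theta\,\gamma_1^{1-\theta}\,Y'$$

with independent factors. Apply the second identity in (5) to the middle factor, with $s=1$ and $\rho=d/(1-\theta)$. This yields (18) with $\kappa=d/(1-\theta)$.

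*Step 2: The errors.* Take a Dirichlet vector whose parameters are the positive numbers among $\kappa_1,\dots,\kappa_J,2-\sum_j\kappa_j$. Let $D_j$ be the coordinate for nest $j$, and put $Z_j=D_j^{d_j}Y_j$, with $D_j^0=1$.

For a nonsingleton nest, $Y_j$ comes from (18). For a singleton, let $Y_j$ be $M_{d_j,1}$ if $d_j>0$ and $\gamma_1$ if $d_j=0$, and replace $\xi_{jk}$ by the constant $I_j(V)-V_k$. Draw the Dirichlet vector, the $Y_j$, and the $\xi_j$ independently, and define

$$\epsilon_k=\max_{j:\,k\in N_j}\big(\xi_{jk}-\alpha_j^{-1}\ln Z_j\big).$$

This distribution does not depend on $V$.

Fix $V$ and a nonsingleton nest, and put $y_k=e^{\beta_jV_k}$. By homogeneity, the joint density of the maximizer $k$ and the maximum $x$ of $V_k+\xi_{jk}$ is

$$\beta_j\,y_k\,\partial_kG_j(y)\,e^{-\beta_jx}\exp\big(-e^{-\beta_jx}G_j(y)\big).$$

It factorizes. The maximizer has probabilities $\partial I_j/\partial V_k$ and is independent of the maximum. The maximum equals $I_j(V)-\beta_j^{-1}\ln E_j$, with $E_j$ standard exponential.

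After adding $-\alpha_j^{-1}\ln Z_j$, the best utility in nest $j$ is therefore

$$I_j(V)-\alpha_j^{-1}\ln T_j,\qquad T_j=Z_jE_j^{\theta_j},$$

with $T_j=Z_j$ for a singleton. The vector $T$ has a density. For an independent $\gamma_2$, the variables $\gamma_2D_j$ are independent gammas with shapes $\kappa_j$. By (18), and by (5) for singletons, the $\gamma_2^{d_j}T_j$ are independent standard exponentials.

Lemma 2 shows that nest $j$ wins with probability $e^{\alpha_j(I_j(V)-\lambda)}$. The winner within each nest is independent of $T$, which gives (14).

*Step 3: Necessity.* From each nest choose an alternative that belongs to no other nest, and let all remaining utilities tend to $-\infty$. The inclusive value of each nest tends to the utility of its chosen alternative plus a constant. The conditional probability of that alternative within the nest tends to one.

The limit of (14) is thus MEM on $J$ alternatives with shifted utilities. It is generated by the corresponding coordinates of the original error vector, so Theorem 1 gives $\sum_jd_j\le2$. □
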